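# Exact Conditions for Minimax-Optimal Updating of Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald and Halpern gave sufficient conditions on a set $\mathcal P$ of distributions under which conditioning on an observation, or ignoring it, is a priori minimax optimal for every loss function. We give necessary and sufficient conditions. They apply to every closed set of distributions on a finite space, and to every way of updating that does not depend on the loss function. When the distribution of the observation is known, they say that conditioning is optimal exactly if each member of the rectangular hull of $\mathcal P$ can be garbled into a member of $\mathcal P$. When all observations always have positive probability, we show that at most one update can be optimal, and identify it. Finally, deciding whether a polytope of distributions is time consistent is complete for the universal theory of the reals, although rectangularity can be tested in polynomial time.

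## 1 INTRODUCTION

Consider an agent who will observe a random variable $X$ and then take an action whose loss depends on a second variable $Y$. She knows only that their joint distribution lies in a set $\mathcal P$, and she minimizes worst-case expected loss. She can choose a complete plan in advance, or she can wait for the observation, update $\mathcal P$, and choose then. For which sets $\mathcal P$, and which ways of updating, do these procedures agree whatever the loss function?

Grünwald and Halpern [2008] (GH below) give two sufficient conditions. Conditioning is optimal if $\mathcal P$ can be reassembled from its marginals on $X$ and its conditionals given $X$ (their Proposition 4.2). This is the *rectangularity* of Epstein and Schneider [2003]. Ignoring $X$ is optimal if each possible marginal on $Y$ comes from a member of $\mathcal P$ that makes $X$ and $Y$ independent (their Theorem 4.3). The journal version [Grünwald and Halpern 2011, Theorem 4.4] strengthens the conclusion of the first result. Rectangularity implies *weak time consistency*: every a posteriori optimal rule is a priori optimal. If all observations always have positive probability, it implies *time consistency*: the two kinds of optimal rule coincide.

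Rectangularity is not necessary for these conclusions. The converse theorem of Epstein and Schneider concerns preferences over all functions of $(X,Y)$. Here only optimal rules matter, and the agent has the same actions and the same losses after every observation. Her choices after different observations are therefore linked, and only some combinations of conditional distributions are relevant.

We identify these combinations. They are the ones that cannot be made less informative by mixing the observations, and we call them *minimal profiles*. Our main result, Theorem 3.3, gives an exact geometric condition, not mentioning loss functions, for each of the conclusions above. It covers arbitrary updates, so conditioning, ignoring, and conditioning on a coarsening of $X$ are special cases. Section 4 derives simple forms for the first two.

GH also ask whether it is always optimal to condition on some coarsening of $X$, and answer no. In Section 5 we ask which update, of any kind, can be optimal. If all observations always have positive probability, there is just one candidate: keep the least informative members of $\mathcal P$, and condition those. We then show that the exact conditions cannot be as easy to test as rectangularity unless $\mathrm P=\mathrm{NP}$, since deciding them is $\forall\mathbb R$-complete.

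The proofs are in the appendix. They build on the duality between minimax decisions and generalized entropy [Grünwald and Dawid 2004] and on the comparison of experiments [Blackwell 1953].

## 2 NOTATION AND DEFINITIONS

**Preliminaries:** The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, and $n=|\mathcal X|$. The set $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty, closed and convex. Convexity costs nothing: taking the convex hull changes no worst-case expectation, before or after conditioning, so for a nonconvex set our conditions are to be applied to its convex hull. We discard observations that have probability 0 throughout $\mathcal P$. If every member of $\mathcal P$ gives every $x$ positive probability, $\mathcal P$ is *conservative*. The sets of marginals are $\mathcal P_{\mathcal X}$ and $\mathcal P_{\mathcal Y}$.

We view a function $Z$ on $\mathcal X\times\mathcal Y$ as an array with rows $Z_x\in\mathbb R^{\mathcal Y}$, and put $\langle Z,f\rangle=\sum_xZ_x\cdot f_x$. For a distribution $P$, we write $p$ for its marginal on $\mathcal X$, and $r_x=P_x/p_x$ for its conditional given $x$ when $p_x>0$. The array $w\odot q$ has rows $w_xq_x$, and $w\otimes s$ has rows $w_xs$. Point masses on $\mathcal X$ and $\mathcal Y$ are written $e_x$ and $\delta_y$, and $u$ denotes a uniform distribution.

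A *garbling* of $P$ is a distribution $P^\kappa$ with rows $P^\kappa_z=\sum_x\kappa(x,z)P_x$, where $\kappa$ is a stochastic matrix on $\mathcal X$. It results from reporting $x$ as $z$ with probability $\kappa(x,z)$.

**Loss Functions and Decision Rules:** A loss function $L:\mathcal Y\times\mathcal A\to\mathbb R$, with $\mathcal A$ finite, determines the polytope $K=\operatorname{conv}\{L(\cdot,a):a\in\mathcal A\}$ of loss vectors of randomized actions. Every polytope in $\mathbb R^{\mathcal Y}$ arises in this way. We identify a decision rule with the array $f\in K^{\mathcal X}$ whose row $f_x$ is the loss vector chosen after observing $x$. A rule is *a priori optimal* if it minimizes
$$h(f)=\max_{P\in\mathcal P}\langle P,f\rangle$$
over $K^{\mathcal X}$.

**Updates:** An *update* is a family $\mathcal Q=(\mathcal Q_x)_{x\in\mathcal X}$ of nonempty closed convex subsets of $\Delta(\mathcal Y)$. The set $\mathcal Q_x$ describes the agent's uncertainty about $Y$ after seeing $x$. A rule $f$ is *$\mathcal Q$-optimal* if, for each $x$, the row $f_x$ minimizes
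$$h_x(k)=\max_{s\in\mathcal Q_x}s\cdot k$$
over $k\in K$. *Conditioning* is the update in which $\mathcal Q_x$ is the closure of $\{r_x:P\in\mathcal P,\ p_x>0\}$. Its optimal rules are the *a posteriori optimal* rules. *Ignoring* is the update $\mathcal Q_x=\mathcal P_{\mathcal Y}$.

**Definition 2.1:** An update $\mathcal Q$ is

- *compatible* if, for every loss function, some a priori optimal rule is $\mathcal Q$-optimal;
- *sound* if, for every loss function, every $\mathcal Q$-optimal rule is a priori optimal;
- *complete* if, for every loss function, every a priori optimal rule is $\mathcal Q$-optimal. ∎

Soundness and completeness each imply compatibility. For conditioning, compatibility and completeness are the two conclusions of GH's Proposition 4.2. Soundness is weak time consistency, and soundness together with completeness is time consistency.

We let $\mathcal A$ vary with the loss function. For soundness and completeness, any fixed $\mathcal A$ with at least $2n$ elements gives the same notion, since a violation involves two rules and survives shrinking $K$ to the convex hull of their rows.

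## 3 CHARACTERIZING MINIMAX-OPTIMAL UPDATES

Fix $\mathcal P$ and an update $\mathcal Q$. A *profile* is an array $q$ with $q_x\in\mathcal Q_x$ for all $x$. Let
$$\mathcal P[q]=\{w\odot q:w\in\Delta(\mathcal X)\}\cap\mathcal P$$
be the set, possibly empty, of members of $\mathcal P$ whose conditionals are given by $q$.

**Definition 3.1:** A profile $q$ is *minimal* if there is no doubly stochastic matrix $M$ for which $Mq$ is a profile different from $q$. Here $(Mq)_z=\sum_xM(z,x)q_x$. ∎

For example, if all the sets $\mathcal Q_x$ are equal, the minimal profiles are those with equal rows. If the sets $\mathcal Q_x$ are supported on disjoint subsets of $\mathcal Y$, every profile is minimal.

**Definition 3.2:** For a profile $q$, let $D(q)$ be the closed convex cone generated by the arrays
$$e_x\otimes s-e_z\otimes q_x\qquad(x,z\in\mathcal X,\ s\in\mathcal Q_x).$$
A *$q$-garbling* is a garbling with $\kappa(x,z)=0$ whenever $q_x\ne q_z$.

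For $P\in\mathcal P$, let $E(P)$ be the closed convex cone generated by the differences $P'-P^\kappa$, where $P'\in\mathcal P$ and $P^\kappa$ is any garbling of $P$. Let $B_x(P)$ be the set of distributions that have $Y$-marginal in $\mathcal Q_x$ and are obtained by multiplying the rows of $P$ by nonnegative numbers. ∎

The cone $D(q)$ combines two kinds of change. Taking $z=x$ moves the conditional at $x$ from $q_x$ towards another element of $\mathcal Q_x$. Taking $s=q_x$ removes from row $z$ some mass distributed as $q_x$ and reports it as $x$, which undoes a garbling. Neither change can hurt an agent whose actions form saddle points with the distributions $q_x$.

**Theorem 3.3:** *Let $\mathcal Q$ be any update.*

*(a) $\mathcal Q$ is compatible if and only if, for every minimal profile $q$, every $P\in\mathcal P$ has a $q$-garbling in $\mathcal P[q]+D(q)$.*

*(b) $\mathcal Q$ is sound if and only if, for every minimal profile $q$,*
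$$\mathcal P\subseteq\mathcal P[q]+D(q).$$

*(c) $\mathcal Q$ is complete if and only if $e_x\otimes s\in B_x(P)+E(P)$ for all $P\in\mathcal P$, $x\in\mathcal X$ and $s\in\mathcal Q_x$.*

In particular, each of the three properties forces $\mathcal P[q]\neq\emptyset$ for every minimal $q$. If the sets $\mathcal Q_x$ are pairwise disjoint, the only $q$-garbling of $P$ is $P$ itself, so compatibility and soundness coincide.

The earlier results on conditioning follow at once. Let $\mathcal Q$ be conditioning, and let
$$\langle\mathcal P\rangle=\{w\odot q:w\in\mathcal P_{\mathcal X},\ q\text{ a profile}\}$$
be the rectangular hull of $\mathcal P$. Suppose that $\mathcal P=\langle\mathcal P\rangle$. For any $P\in\mathcal P$ and any profile $q$, we have $p\odot q\in\mathcal P[q]$ and $P-p\odot q\in D(q)$, so (b) holds. If $\mathcal P$ is also conservative, then $e_x\otimes r_x\in B_x(P)$ and $e_x\otimes(s-r_x)\in E(P)$, so (c) holds.

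Separate conditions are needed because, even for conditioning, neither soundness nor completeness implies the other.

**Example 3.4:** Let $\mathcal X=\mathcal Y=\{0,1\}$ and $\mathcal P=\{u\otimes s:s\in\Delta(\mathcal Y)\}$. Minimal profiles have equal rows, so conditioning is sound by (b). Under 0/1 loss, predicting that $Y=X$ is a priori optimal but not a posteriori optimal. Thus conditioning is not complete.

Now let $\mathcal X=\mathcal Y=\{1,2,3\}$, $\mathcal Q_1=\mathcal Q_2=\operatorname{conv}\{\delta_1,\delta_2,u\}$ and $\mathcal Q_3=\{\delta_3\}$. Let $\mathcal R=\{u\odot q:q\text{ a profile}\}$, let $P^*$ be the diagonal array with entries $2/9,2/9,5/9$, and put $\mathcal P=\operatorname{conv}(\mathcal R\cup\{P^*\})$. Conditioning $\mathcal P$ gives $\mathcal Q$.

Each member $(1-t)\,u\odot q+tP^*$ of $\mathcal P$ has a garbling in $\mathcal R$: pool the first two rows with mass $2t/9$ from the third, and divide the pool equally between the first two rows. Hence $\mathcal P$ and $\mathcal R$ have the same minimax value for every loss function. An a priori optimal rule for $\mathcal P$ is therefore a priori optimal for the conservative rectangular set $\mathcal R$, and so is a posteriori optimal. Thus conditioning is complete.

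It is not sound. Take two actions with loss vectors $k=(0,-1,1)$ and $k'=(-1,0,1)$. Every rule is a posteriori optimal, and the minimax value is $1/3$. But the rule $(k,k',k)$ has expected loss $5/9$ under $P^*$. ∎

## 4 CONDITIONING AND IGNORING INFORMATION

Often the agent knows the distribution of what she observes, and is uncertain only about its relation to $Y$. The cone $D(q)$ then drops out of the characterization.

**Theorem 4.1:** *Suppose that $\mathcal P_{\mathcal X}=\{p\}$, and let $\mathcal Q$ be conditioning. The following are equivalent:*

*(i) conditioning is compatible;*

*(ii) $p\odot q\in\mathcal P$ for every minimal profile $q$;*

*(iii) every member of $\langle\mathcal P\rangle$ has a garbling in $\mathcal P$;*

*(iv) conditioning is sound.*

*If $\mathcal Y=\{0,1\}$, regard each $\mathcal Q_x$ as a subinterval of $[0,1]$, and let $q(t)_x$ be its point nearest to $t$. Then (i)–(iv) hold if and only if $p\odot q(t)\in\mathcal P$ whenever $t$ is an endpoint of one of these intervals.*

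So for binary $Y$, weak time consistency asks that $\mathcal P$ contain at most $2n$ specified distributions. Rectangularity asks that it contain all the vertices of $\langle\mathcal P\rangle$, of which there can be $2^n$.

Without the assumption on $\mathcal P_{\mathcal X}$, condition (iii) is no longer necessary.

**Example 4.2:** Let $\mathcal X=\{1,2\}$ and $\mathcal Y=\{0,1\}$, and let $\mathcal P$ be the convex hull of
$$P^0=\begin{pmatrix}1/2&0\\1/4&1/4\end{pmatrix},\qquad P^1=\begin{pmatrix}1/2&0\\0&1/2\end{pmatrix},\qquad P^2=\begin{pmatrix}3/4&0\\0&1/4\end{pmatrix}.$$
For every profile $q$, we have $u\odot q\in\mathcal P$ and $P^0,P^1\in u\odot q+D(q)$. Also $P^2-P^0=\frac14(e_1-e_2)\otimes q_1\in D(q)$. By Theorem 3.3(b), conditioning is sound. However, $\langle\mathcal P\rangle$ contains a distribution giving $Y=1$ probability $1/8$. It has no garbling in $\mathcal P$, where that probability is always at least $1/4$. ∎

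Applying Theorem 3.3 to ignoring supplies the converse of GH's Theorem 4.3.

**Corollary 4.3:** *Every loss function has an a priori optimal rule that does not depend on $x$ if and only if, for each $s\in\mathcal P_{\mathcal Y}$, there is a $w$ with $w\otimes s\in\mathcal P$.*

It matters here that $\mathcal P$ is convex, even for the direction due to GH. The point masses at $(0,0)$ and $(1,1)$ are both product distributions, but an agent who considers just these two possible should certainly look at $X$.

## 5 UNIQUENESS & COMPLEXITY

When conditioning fails, the agent might hope to find another update that works. There is only one to try.

**Definition 5.1:** A distribution $P\in\mathcal P$ is *least informative* if, whenever a garbling $P'$ of $P$ lies in $\mathcal P$, $P$ is also a garbling of $P'$. ∎

**Theorem 5.2:** *Suppose that $\mathcal P$ is conservative and $\mathcal Q$ is compatible. Then, for every $x$,*
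$$\mathcal Q_x=\{r_x:P\in\mathcal P\text{ is least informative}\}.$$
*Moreover, $\mathcal Q$ is complete if and only if $e_x\otimes(s-r_x)\in E(P)$ for all least informative $P$, all $x$, and all $s\in\mathcal Q_x$.*

The candidate need not be conditioning on any coarsening of $X$, and it need not work.

**Example 5.3:** Let $Y$ be a fair bit, and let $X$ be the result of flipping $Y$ independently with probability $1-\theta$, where all that is known is that $\theta\in[3/4,1]$. Call the joint distribution $P^\theta$. Let $q_0,q_1$ be the conditionals of $P^{3/4}$, and take $\mathcal Q_x=\{q_x\}$. Then
$$P^\theta-P^{3/4}=(\theta-\tfrac34)\big[(e_0-e_1)\otimes q_0+(e_1-e_0)\otimes q_1\big]\in D(q),$$
so $\mathcal Q$ is sound. By Theorem 5.2, neither conditioning nor ignoring is compatible. ∎

**Example 5.4:** In the Monty Hall problem, as formalized by GH, $\mathcal P$ consists of the arrays with rows $(\theta,0,1)/3$ and $(1-\theta,1,0)/3$, for $\theta\in[0,1]$. This set is conservative. Only the identity garbling preserves the two zero entries, so every member is least informative, and the sole candidate is conditioning. For the same reason, the profile $q=(\delta_3,\delta_2)$ is minimal. But $\mathcal P[q]$ is empty, since $Y=1$ always has probability $1/3$. Thus no update at all is compatible. ∎

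Now suppose that $\mathcal P$ is given by a list of rational linear inequalities. How hard is it to test our conditions? The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the real numbers. The class $\forall\mathbb R$ consists of their complements, and contains coNP.

**Theorem 5.5:** *For $\mathcal P$ given by rational linear inequalities, rectangularity is decidable in polynomial time. Each of the following questions is $\forall\mathbb R$-complete:*

*(a) Is conditioning compatible?*

*(b) Is conditioning sound?*

*(c) Is conditioning complete?*

*(d) Is conditioning both sound and complete?*

*(e) Does every loss function have an a priori optimal rule that does not depend on $x$?*

*Hardness holds even when $\mathcal P$ is conservative and conditioning gives $\mathcal Q_x=\Delta(\mathcal Y)$ for all $x$.*

Unless $\exists\mathbb R=\mathrm{NP}$, then, time inconsistency does not even have short certificates that can be checked efficiently.

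## 6 DISCUSSION

We have characterized when an agent can update first and learn her loss function afterwards, without giving up a priori optimality. The requirement that one update serve all loss functions is what makes the question restrictive. Hanany and Klibanoff [2007] obtain dynamic consistency by letting the update depend on the decision problem. GH observe that an a priori optimal rule is a Bayes response to a least favorable distribution, which again depends on the loss; Lim and Park [2026] use this idea to assess statistical procedures. Van Ommen, Koolen, Feenstra, and Grünwald [2016] find updates that serve a restricted class of losses in generalizations of the Monty Hall problem. Example 5.4 shows that some such restriction is unavoidable, even if the updated belief may be a set.

The closest recent characterization is that of Lim [2026]. He considers a fixed likelihood and a set of priors that all induce the same distribution $p$ on the data, and requires consistency only in comparisons with constant rules. He shows this to be equivalent to what is, in our notation, the equality $\mathcal P_{\mathcal Y}=\sum_xp_x\mathcal Q_x$. That equality says that each member of $\langle\mathcal P\rangle$ shares its $Y$-marginal with a member of $\mathcal P$. Theorem 4.1 shows that, for conditioning to be optimal, this member of $\mathcal P$ must be obtainable by garbling.

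Like GH, we have treated finite spaces and a single observation. We leave open what takes the place of minimal profiles when observations arrive in several stages.

## APPENDIX: PROOFS

### A.1 Standard Facts

We use the minimax theorem in the following form [Sion 1958]: $\max_a\inf_b\Phi=\inf_b\max_a\Phi$ when $\Phi$ is continuous and concave in $a$ on a compact convex set, and continuous and convex in $b$ on a convex set.

For a closed convex cone $D$, let $D^\circ=\{f:\langle Z,f\rangle\le0\text{ for all }Z\in D\}$. If $S\ne\emptyset$ and $B$ are compact and convex, then separating $S-B$ from $D$ gives
$$S\cap(B+D)\ne\emptyset\iff\min_{Z\in S}\langle Z,f\rangle\le\max_{Z\in B}\langle Z,f\rangle\ \text{ for all }f\in D^\circ,\tag{1}$$
with $\max\emptyset=-\infty$. From Definition 3.2,
$$D(q)^\circ=\{f:h_x(f_x)=q_x\cdot f_x\le q_x\cdot f_z\text{ for all }x,z\},$$
$$E(P)^\circ=\{g:h(g)=\langle P,g\rangle,\text{ and }P_x\cdot g_x\le P_x\cdot g_z\text{ for all }x,z\}.$$

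An *entropy* is a continuous concave function $H$ on $\Delta(\mathcal Y)$. Put
$$H[P]=\sum_{x:p_x>0}p_xH(r_x),\qquad V(H)=\max_{P\in\mathcal P}H[P].$$
The function $H[\cdot]$ is continuous and concave. An *$H$-profile* is a profile in which each $q_x$ maximizes $H$ on $\mathcal Q_x$. We write $G(s)=-\|s\|^2$, with the Euclidean norm.

For a nonempty compact convex $K\subseteq\mathbb R^{\mathcal Y}$, let $H_K(s)=\min_{k\in K}s\cdot k$. Both notions of optimality make sense for such $K$. By the minimax theorem, $\min_{K^{\mathcal X}}h=V(H_K)$ and $\min_Kh_x=\max_{\mathcal Q_x}H_K$, and optimal strategies form saddle points. Explicitly, if $g$ is a priori optimal and $P$ maximizes $H_K[\cdot]$ on $\mathcal P$, then
$$h(g)=\langle P,g\rangle\quad\text{and}\quad P_x\cdot g_x=\min_{k\in K}P_x\cdot k\ \text{ for all }x,\tag{2}$$
so that $g\in E(P)^\circ$. If $f$ is $\mathcal Q$-optimal and $q$ is an $H_K$-profile, then
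$$h_x(f_x)=q_x\cdot f_x=H_K(q_x)\ \text{ for all }x,\tag{3}$$
so that $f\in D(q)^\circ$. For an array $f$, let $K_f$ be the convex hull of its rows, and let $H_f=H_{K_f}$.

Call $K$ *regular* if it is a strictly convex body with exactly one supporting hyperplane at each boundary point. Regular bodies and polytopes are each dense among the nonempty compact convex sets in the Hausdorff metric [Schneider 2014]. Since $h$ and $h_x$ are Lipschitz, if $K_j\to K$ then a limit of rules optimal for $K_j$, in either sense, is optimal for $K$ in that sense. Hence *compatibility is unchanged if $K$ ranges over regular bodies instead of polytopes*. Also, every entropy is a uniform limit of minima of finitely many linear functions, and thus of functions $H_K$ with $K$ regular.

The next lemma is a standard form of Blackwell's [1953] theorem.

**Lemma A.1:** *(a) $H[P^\kappa]\ge H[P]$ for every entropy $H$. If equality holds for a strictly concave $H$, then $P$ is a garbling of $P^\kappa$.*

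*(b) If a compact convex set $S$ of distributions contains no garbling of $P$, then $\max_{P'\in S}H[P']<H[P]$ for some entropy $H$.*

**Proof:** The inequality in (a) is Jensen's. In the case of equality, $\kappa(x,z)p_x>0$ implies that $r_x$ is the conditional of $P^\kappa$ at $z$. The reverse kernel $\kappa'(z,x)\propto\kappa(x,z)p_x$ then takes $P^\kappa$ to $P$. For (b), separation gives an $f$ with $\langle P',f\rangle<\min_\kappa\langle P^\kappa,f\rangle=H_f[P]$ for all $P'\in S$, and $H_f[P']\le\langle P',f\rangle$. ∎

### A.2 Minimal Profiles

**Lemma A.2:** *Every entropy $H$ has a minimal $H$-profile.*

**Proof:** The $H$-profiles form a nonempty compact convex set. Let $q$ be the unique maximizer of $\sum_xG(q_x)$ on it. Suppose that $M$ is doubly stochastic and $Mq$ is a profile. By Jensen's inequality, passing from $q$ to $Mq$ decreases neither $\sum_xH(q_x)$ nor $\sum_xG(q_x)$. The first fact makes $Mq$ an $H$-profile, and the second then gives $Mq=q$. ∎

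We next show that a minimal profile can be approximately singled out by a loss function. This is in the spirit of the density theorem of Arrow, Barankin, and Blackwell [1953].

**Lemma A.3:** *If $q$ is minimal and $\eta>0$, there is an array $b$ such that, for all $x,z$,*
$$q_x\cdot b_z\ge h_x(b_x)+\|q_x-q_z\|^2-\eta.\tag{4}$$

**Proof:** For doubly stochastic $M$, let
$$c(M)=\sum_{z,x}M(z,x)\|q_x-q_z\|^2=2\langle q-Mq,q\rangle.$$
Consider $c(M)+\langle q'-Mq,b\rangle$, where $q'$ ranges over profiles and $b$ over all arrays. Its infimum over $b$ is $-\infty$ unless $q'=Mq$. In that case minimality gives $Mq=q$, and the value is 0. By the minimax theorem, there is a $b$ for which the maximum over $(M,q')$ is at most $\eta$. That is,
$$\sum_xh_x(b_x)-\min_M\sum_{z,x}M(z,x)\big(q_x\cdot b_z-\|q_x-q_z\|^2\big)\le\eta.$$
By linear programming duality, the minimum equals $\sum_x\alpha_x+\sum_z\beta_z$ for some numbers satisfying $\alpha_x+\beta_z\le q_x\cdot b_z-\|q_x-q_z\|^2$. Subtract $\beta_z$ from every entry of $b_z$. The new array satisfies
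$$\alpha_x\le q_x\cdot b_z-\|q_x-q_z\|^2,\qquad\sum_x\big(h_x(b_x)-\alpha_x\big)\le\eta.$$
Taking $z=x$ shows that each term of the sum is nonnegative. So $\alpha_x\ge h_x(b_x)-\eta$ for each $x$, which gives (4). ∎

**Lemma A.4:** *Suppose that $\mathcal Q$ is compatible. For every entropy $H$ and every minimal $H$-profile $q$, some member of $\mathcal P[q]$ maximizes $H[\cdot]$ on $\mathcal P$.*

**Proof:** We first show that the conclusion holds for *some* $H$-profile $q'$. Suppose that $H=H_K$ with $K$ regular. Let $f$ be optimal in both senses, let $P$ maximize $H[\cdot]$, and let $q'$ be an $H$-profile. By (2) and (3), $f_x$ minimizes both $P_x\cdot k$ and $q'_x\cdot k$ over $K$. The supporting hyperplane at $f_x$ is unique, so $P_x=p_xq'_x$, and $P\in\mathcal P[q']$. For a general $H$, approximate it uniformly by such entropies and take a convergent subsequence of the pairs $(p,q')$.

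Now let $q$ be the given profile. Take $b$ from Lemma A.3, and define the entropy
$$J(s)=\min_z\big(s\cdot b_z-\|s-q_z\|^2\big).$$
By (4), $J(q_x)\ge h_x(b_x)-\eta$. For $s\in\mathcal Q_x$, taking $z=x$ gives $J(s)\le h_x(b_x)-\|s-q_x\|^2$. Thus any $s\in\mathcal Q_x$ with $J(s)\ge J(q_x)$ satisfies $\|s-q_x\|^2\le\eta$.

Apply the first paragraph to $H+\varepsilon J$, with $\varepsilon>0$, obtaining a profile $q'$ and a maximizer $w\odot q'\in\mathcal P$. On $\mathcal Q_x$, the point $q_x$ maximizes $H$ and the point $q'_x$ maximizes $H+\varepsilon J$. Hence $J(q'_x)\ge J(q_x)$, and $\|q'_x-q_x\|^2\le\eta$. Choose $\varepsilon$ so that $\varepsilon\max|J|\le\eta$, and let $\eta\to0$. Any limit point of $w\odot q'$ lies in $\mathcal P[q]$ and maximizes $H[\cdot]$. ∎

### A.3 Proof of Theorem 3.3

**Sufficiency in (a) and (b):** Given $K$, let $f$ be any $\mathcal Q$-optimal rule and let $q$ be a minimal $H_K$-profile. By (3), for all $P'\in\mathcal P[q]$ and $Z\in D(q)$,
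$$\langle P'+Z,f\rangle\le\langle P',f\rangle=H_K[P']\le V(H_K).\tag{5}$$
Under the condition in (b), this gives $h(f)\le V(H_K)$, so $f$ is a priori optimal.

For (a), we may assume that $K$ is regular. Then $f_x$ is the unique minimizer of $q_x\cdot k$ over $K$, so $f_x=f_z$ whenever $q_x=q_z$. It follows that $\langle P^\kappa,f\rangle=\langle P,f\rangle$ for every $q$-garbling. Under the condition in (a), (5) again gives $h(f)\le V(H_K)$.

**Necessity in (a) and (b):** In both cases $\mathcal Q$ is compatible. Fix a minimal $q$, a distribution $P\in\mathcal P$, and $f\in D(q)^\circ$. For $s\in\mathcal Q_x$,
$$H_f(s)\le s\cdot f_x\le h_x(f_x)=q_x\cdot f_x=H_f(q_x).$$
So $q$ is an $H_f$-profile, and $f$ is $\mathcal Q$-optimal for $K_f$. By Lemma A.4, $\mathcal P[q]\ne\emptyset$ and
$$V(H_f)=\max_{P'\in\mathcal P[q]}\langle P',f\rangle.\tag{6}$$
If $\mathcal Q$ is sound, then $\langle P,f\rangle\le h(f)=V(H_f)$. Since $f\in D(q)^\circ$ was arbitrary, (1) and (6) give $P\in\mathcal P[q]+D(q)$. This proves (b).

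For (a), take $b$ from Lemma A.3, and $\varepsilon>0$ with $\varepsilon\|b\|\le\eta$. By compatibility, some rule $g$ is optimal in both senses for $K_{f+\varepsilon b}$. Write $g_x=\sum_z\kappa(x,z)(f_z+\varepsilon b_z)$, with $\kappa$ stochastic. Using $\mathcal Q$-optimality, and then $f\in D(q)^\circ$ and (4), we get
$$\begin{aligned}h_x(f_x)+\varepsilon h_x(b_x)&\ge h_x(f_x+\varepsilon b_x)\ge h_x(g_x)\ge q_x\cdot g_x\\&\ge h_x(f_x)+\varepsilon\Big(h_x(b_x)+\sum_z\kappa(x,z)\|q_x-q_z\|^2-\eta\Big).\end{aligned}$$
Hence $\sum_z\kappa(x,z)\|q_x-q_z\|^2\le\eta$. Let $\eta\to0$ along a subsequence on which $\kappa$ converges. The limit $\kappa$ defines a $q$-garbling, and the rule with rows $\sum_z\kappa(x,z)f_z$ is a priori optimal for $K_f$. Its expected loss under $P$ is $\langle P^\kappa,f\rangle$, which is therefore at most $V(H_f)$. Now use (6), and apply (1) with $S$ the compact convex set of $q$-garblings of $P$.

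**Part (c):** By (1), the condition says that, for all $P\in\mathcal P$, $g\in E(P)^\circ$ and $x$,
$$h_x(g_x)\le\max_{Z\in B_x(P)}\langle Z,g\rangle.\tag{7}$$
Suppose that this holds. Let $g$ be a priori optimal for $K$, and let $P$ maximize $H_K[\cdot]$. By (2), $g\in E(P)^\circ$, and every $Z\in B_x(P)$ satisfies
$$\langle Z,g\rangle=H_K[Z]\le H_K\Big(\sum_zZ_z\Big)\le\max_{\mathcal Q_x}H_K=\min_Kh_x.$$
By (7), $g$ is $\mathcal Q$-optimal.

Conversely, suppose that $\mathcal Q$ is complete, and let $g\in E(P)^\circ$. The polyhedron
$$U=\{k:P_z\cdot k\ge P_z\cdot g_z\text{ for all }z\}$$
contains the rows of $g$. Any rule $g'$ with rows in $U$ has $h(g')\ge\langle P,g'\rangle\ge\langle P,g\rangle=h(g)$. So, for each $k\in U$, the rule $g$ is a priori optimal for $\operatorname{conv}(K_g\cup\{k\})$, and completeness gives $h_x(g_x)\le h_x(k)$. Therefore
$$h_x(g_x)\le\inf_{k\in U}\max_{s\in\mathcal Q_x}s\cdot k=\max_{s\in\mathcal Q_x}\inf_{k\in U}s\cdot k.$$
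By linear programming duality, the last infimum is the maximum of $\sum_z\mu_zP_z\cdot g_z$ over $\mu\ge0$ with $\sum_z\mu_zP_z=s$. This gives (7). ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.1:** Theorem 3.3(a) shows that (i) implies (ii), and (iv) trivially implies (i).

Assume (ii). If $p\odot q'\in\langle\mathcal P\rangle$ had no garbling in $\mathcal P$, Lemma A.1(b) would give an entropy with $V(H)<H[p\odot q']$. But a minimal $H$-profile $q$ satisfies $H[p\odot q']\le H[p\odot q]\le V(H)$. So (iii) holds.

Assume (iii). Let $f$ be a posteriori optimal for $K$, and let $q$ be an $H_K$-profile. By (3) and Lemma A.1(a),
$$h(f)\le\sum_xp_xh_x(f_x)=H_K[p\odot q]\le V(H_K).$$
So (iv) holds.

Finally, let $\mathcal Y=\{0,1\}$. The profile $q(t)$ is the only $H$-profile for $H(s)=-(s-t)^2$, so it is minimal by Lemma A.2. Thus (ii) implies the endpoint condition. Conversely, $q(t)$ is affine in $t$ between consecutive endpoints and constant beyond the extreme ones. By convexity, the endpoint condition gives $p\odot q(t)\in\mathcal P$ for all $t$. If $t$ maximizes an entropy $H$ on $[0,1]$, then $q(t)$ is an $H$-profile. So the proof of (iii) goes through with $q(t)$ in place of $q$. ∎

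**Proof of Corollary 4.3:** An a priori optimal constant rule is optimal among constant rules, so it is $\mathcal Q$-optimal for $\mathcal Q_x=\mathcal P_{\mathcal Y}$. If such a rule always exists, this update is compatible. The profile with all rows equal to $s$ is minimal, so Theorem 3.3(a) gives some $w\otimes s\in\mathcal P$.

Conversely, let $s$ maximize $H_K$ on $\mathcal P_{\mathcal Y}$, and let $w\otimes s\in\mathcal P$. The best constant rule has worst-case loss $H_K(s)=H_K[w\otimes s]\le V(H_K)$. ∎

### A.5 Proof of Theorem 5.2

We first prove the following claim: *if a least informative $P$ maximizes $H[\cdot]$ on $\mathcal P$, then its conditionals $r$ form an $H$-profile.*

Let $P'\in\mathcal P$, and consider the infimum, over all entropies $H'$, of
$$(G+H')[P']-(G+H')[P].$$
If $P'$ is not a garbling of $P$, the infimum is $-\infty$, by Lemma A.1(b) and scaling. Otherwise each of $P,P'$ is a garbling of the other, and the expression is always 0. By the minimax theorem, for each $\eta>0$ there is an entropy $J=G+H'$ with $V(J)\le J[P]+\eta$.

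Put $F=H+\varepsilon J$, with $\varepsilon>0$, so that $F[P]\ge V(F)-\varepsilon\eta$. By Lemmas A.2 and A.4, $F[\cdot]$ is maximized on $\mathcal P$ at some $w\odot q$, where $q$ is an $F$-profile. Evaluate $F[\cdot]$ at the midpoint of $P$ and $w\odot q$. Using concavity for $H$ and $H'$, and expanding the square for $G$, we obtain
$$V(F)\ge V(F)-\frac{\varepsilon\eta}2+\frac\varepsilon2\sum_x\frac{p_xw_x}{p_x+w_x}\|r_x-q_x\|^2.$$
Since $\mathcal P$ is compact and conservative, all its marginal probabilities on $\mathcal X$ are at least some $\rho>0$. Hence $\|r_x-q_x\|^2\le2\eta/\rho$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the claim.

Taking $H=0$ shows that $r_x\in\mathcal Q_x$ for every least informative $P$. For the reverse inclusion, let $s\in\mathcal Q_x$ and $H(s')=-\|s'-s\|^2$. The unique $H$-profile $q$ is minimal and has $q_x=s$. By Lemma A.4, some $w\odot q\in\mathcal P$ maximizes $H[\cdot]$. It is least informative by Lemma A.1(a), and its conditional at $x$ is $s$.

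The last condition of the theorem says, by (1), that $h_x(g_x)=r_x\cdot g_x$ for all least informative $P$, all $g\in E(P)^\circ$ and all $x$. Suppose that $\mathcal Q$ is complete, and take such $P$ and $g$. Since $H_g[P]=\langle P,g\rangle=h(g)$, the rule $g$ is a priori optimal for $K_g$ and $P$ maximizes $H_g[\cdot]$. Completeness, the claim and (3) now give the condition.

Conversely, assume the condition, and let $g$ be a priori optimal for $K$. Among the maximizers of $H_K[\cdot]$, choose $P$ to maximize $G[\cdot]$. By Lemma A.1(a), $P$ is least informative. By (2) and the fact that $r_x\in\mathcal Q_x$,
$$h_x(g_x)=r_x\cdot g_x=H_K(r_x)\le\min_Kh_x.$$
So $g$ is $\mathcal Q$-optimal. ∎

### A.6 Proof of Theorem 5.5

Throughout, $\mathcal Q$ is conditioning. Homogenizing the inequalities for $\mathcal P$ describes the cone that it generates, and
$$\mathcal Q_x=\Big\{Z_x:Z\in\operatorname{cone}(\mathcal P),\ \sum_yZ(x,y)=1\Big\}.$$
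(The right side is a projection of a polyhedron, and hence closed.) So $h_x$ is computable by linear programming. We have $\langle\mathcal P\rangle\subseteq\mathcal P$ if and only if each defining inequality $\langle P,f\rangle\le c$ satisfies $\max_{P\in\mathcal P}\sum_xp_xh_x(f_x)\le c$. This can be checked in polynomial time.

**Membership:** Consider a system of strict and weak linear inequalities whose coefficients are polynomials in some real parameters. Its feasibility is an existential statement about the parameters. By Motzkin's transposition theorem, so is its infeasibility, with polynomial size. This covers upper and lower bounds on $h$ and $h_x$. It also covers minimality of a profile $q$, which says that, for each $(x,y)$, no doubly stochastic $M$ makes $Mq$ a profile with $(Mq)(x,y)>q(x,y)$. Each failure can now be expressed existentially.

- By Theorem 3.3(a) and (1), compatibility fails if and only if there are a minimal $q$, a $P\in\mathcal P$ and an $f\in D(q)^\circ$ for which the following linear system in $(\kappa,w)$ is infeasible: $\kappa$ is stochastic, $\kappa(x,z)(q_x-q_z)=0$ for all $x,z$, $w\odot q\in\mathcal P$, and $\langle P^\kappa,f\rangle\le\langle w\odot q,f\rangle$.
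- By (3), soundness fails if and only if there are arrays $f,g$, a profile $q$ and a number $c$ such that $h(g)\le c<h(f)$, and $h_x(f_x)\le q_x\cdot k$ for every $x$ and every row $k$ of $f$ or $g$.
- By (2), completeness fails if and only if there are $P\in\mathcal P$, $g\in E(P)^\circ$, a vector $k$, an $x$ and a number $c$ such that $P_z\cdot g_z\le P_z\cdot k$ for all $z$, and $h_x(k)\le c<h_x(g_x)$.
- By Corollary 4.3, (e) fails if and only if, for some $s\in\mathcal P_{\mathcal Y}$, the system $w\otimes s\in\mathcal P$ is infeasible.

Thus (a)–(e) are in $\forall\mathbb R$.

**Hardness:** We reduce from ETR-INV, which is $\exists\mathbb R$-complete [Abrahamsen, Adamaszek, and Miltzow 2022]. It asks whether a list of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution in $[1/2,2]^m$. Write the equations as $\phi(\xi)=0$, and assume that they are distinct and that $m\ge2$.

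We need the following case of Theorem 1 of Jeronimo, Perrucci, and Tsigaridas [2013]. If an integer polynomial of degree at most 4, with coefficients bounded in absolute value by $C\ge6m$, has a positive minimum on $[1/2,2]^m$, then that minimum is at least $(2^{4-m/2}C4^m)^{-m8^m}$. Applying this to $\sum_\phi\phi^2$, we can compute an integer $N\ge1$, polynomially bounded in $m$, such that an unsolvable instance satisfies
$$\max_\phi|\phi(\xi)|>3\cdot2^{-2^N}\quad\text{for all }\xi\in[1/2,2]^m.\tag{8}$$

*Step 1: a bilinear system.* Let $d=m+N+1$, and let $\Sigma$ be the simplex $\{a\in\mathbb R^d:a\ge0,\ \sum_ja_j\le2d\}$. For $a=(\xi,t_0,\dots,t_N)$ and $a'=(\xi',t'_0,\dots,t'_N)$ in $\Sigma$, consider the functions
$$\tfrac12-t_0,\qquad\tfrac12-t'_0,\qquad t_lt'_l-t_{l+1},\qquad t_lt'_l-t'_{l+1}\qquad(0\le l<N),$$
$$\xi_j-\tfrac12,\qquad2-\xi_j,\qquad t_N\pm(\xi_j-\xi'_j),\qquad t_N\pm\tilde\phi\qquad(\text{all }j,\phi),$$
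where $\tilde\phi$ is $\phi$ with a product $\xi_i\xi_j$ replaced by $\xi_i\xi'_j$. Each function is affine in $a$ and affine in $a'$.

If the instance is solvable, all these functions can be made strictly positive. Choose positive $t_l=t'_l$ that make the first line positive, and then choose $\xi=\xi'$ in the interior of the box and close enough to a solution.

Conversely, suppose that they are all nonnegative at $(a,a')$. Induction gives $t_l,t'_l\le2^{-2^l}$. Hence $|\phi(\xi)|\le3t_N\le3\cdot2^{-2^N}$ for all $\phi$, and the instance is solvable by (8). Moreover, $a'$ is not a vertex of $\Sigma$, since $\xi'_1\ge1/4$ and all coordinates of $a'$ are at most $3<2d$.

Let $\mathcal X$ index the functions, and let $\mathcal Y$ be the vertex set of $\Sigma$. Barycentric coordinates identify $\Sigma$ with $\Delta(\mathcal Y)$, and turn the functions into rational bilinear forms $A_x$ on $\mathbb R^{\mathcal Y}\times\mathbb R^{\mathcal Y}$. For $s\in\Delta(\mathcal Y)$, put
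$$\gamma(s)=\max_{a\in\Delta(\mathcal Y)}\min_xA_x(a,s)=\min_{v\in\Delta(\mathcal X)}\max_y\sum_xv_xA_x(\delta_y,s).$$
We have shown that $\gamma$ is positive somewhere if the instance is solvable, and negative everywhere if it is not. In either case, $\gamma(\delta_y)<0$ for every $y$.

*Step 2: the set of distributions.* Let $\mathcal P$ consist of the distributions $P$ with $p_x\ge1/(2n)$ for all $x$ and
$$\sum_xA_x\Big(\delta_y,\ 2P_x-\frac1n\sum_zP_z\Big)\le0\quad\text{for all }y.$$
For $P=w\otimes s$, put $v_x=2w_x-1/n$. The constraints then say that $v\in\Delta(\mathcal X)$ and $\sum_xv_xA_x(\delta_y,s)\le0$ for all $y$. So $\mathcal P$ contains a product with $Y$-marginal $s$ if and only if $\gamma(s)\le0$. If $\gamma(s)<0$, there is a $w$ such that $w\odot q\in\mathcal P$ for all $q\in\Delta(\mathcal Y)^{\mathcal X}$ whose rows are close enough to $s$. Since $\gamma(\delta_y)<0$ for all $y$, the conservative set $\mathcal P$ is nonempty and $\mathcal Q_x=\mathcal P_{\mathcal Y}=\Delta(\mathcal Y)$.

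Suppose that the instance is solvable, and take $s$ with $\gamma(s)>0$. The profile $q$ with all rows equal to $s$ is minimal, and $\mathcal P[q]=\emptyset$. By Theorem 3.3(a) and Corollary 4.3, all five answers are no.

Suppose that the instance is unsolvable. Given $K$, let $s$ maximize $H_K$ on $\Delta(\mathcal Y)$, let $\nu=H_K(s)$, and take $w$ as above. A rule is a posteriori optimal if and only if all its entries are at most $\nu$. Since $V(H_K)\ge H_K[w\otimes s]=\nu$, every such rule is a priori optimal, and $V(H_K)=\nu$. These rules include a constant one.

Now let $g$ be a priori optimal. Since $s\cdot g_x\ge\nu$ for all $x$ and $\langle w\otimes s,g\rangle\le\nu$, we have $s\cdot g_x=\nu$ for all $x$. For small $\varepsilon>0$, changing the conditional of $w\otimes s$ at $x$ to $(1-\varepsilon)s+\varepsilon\delta_y$ keeps it in $\mathcal P$. The expected loss of $g$ becomes $\nu+\varepsilon w_x(g(x,y)-\nu)$. Hence $g(x,y)\le\nu$ for all $x,y$, and $g$ is a posteriori optimal. So all five answers are yes.

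The construction takes polynomial time, so (a)–(e) are $\forall\mathbb R$-hard. ∎
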